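# Human Expertise on Every Subset: Optimal Guarantees for Learned Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Alur, Raghavan and Shah showed that regressing the outcome on an expert's prediction, within each subset of an $\alpha$-multicalibrated partition, improves on every model in a class $\mathcal F$ up to an error of $2\alpha$. Their theorem takes the partition as given, while the optimal algorithms for learning such partitions control the error only on average over subsets. We prove their inequality with no multicalibration hypothesis, on *every* subset of a learned partition. For a class of pseudo-dimension $d$ and $n$ samples, the error is $\tilde O((d/n)^{2/5})$, and this rate is optimal. We then enlarge the benchmark to models that themselves consult the expert, where the optimal error is $\tilde\Theta((d/n)^{1/3})$. In both cases we determine, up to logarithmic factors, the full tradeoff between the worst subset and the average subset. Finally, we show that competing with all additive models of free-form feedback takes $\exp(\tilde\Theta(1/\varepsilon))$ subsets at error $\varepsilon$.

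## 1 Introduction

An expert who is less accurate than a model may still know something the model does not. Alur, Raghavan and Shah [1] give a simple way to use this knowledge. Divide the input space into subsets $S_1,\dots,S_K$ on which no model $f\in\mathcal F$ is informative, and on each subset regress the outcome $Y$ on the expert's prediction $\hat Y$.

Their main result, Theorem 4.1 of [1], assumes that the partition is *$\alpha$-multicalibrated*: $|\mathrm{Cov}_k(f(X),Y)|\le\alpha$ for all $k$ and $f\in\mathcal F$, where the subscript denotes conditioning on $X\in S_k$. It concludes that the population regression coefficients satisfy, for all $k$ and $f$,

$$
\mathbb E_k\big[(Y-\gamma_k^*-\beta_k^*\hat Y)^2\big]+4\,\mathrm{Cov}_k(Y,\hat Y)^2\le \mathbb E_k\big[(Y-f(X))^2\big]+2\alpha. \tag{1}
$$

The inequality is useful because it holds on each subset, and so tells us in advance where the expert helps. But the partition comes from an oracle, and the competitor $f$ never sees the expert. We therefore ask:

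> *How much data does it take to make good use of an expert on every subset, and against which competitors?*

**Example: a screening program.** Suppose that 98% of screened patients are plainly healthy, and the rest have widely varying risks. A partition whose average excess error is $0.02$ may be arbitrarily bad on the remaining 2%. These are the patients for whom a physician's opinion matters most. Our lower bound shows that populations of this form are the hardest case.

**Contributions.** Theorem 4.1 proves (1) for a learned partition and learned coefficients, without the multicalibration hypothesis. With $K$ subsets its error is $O(1/K^2)$, whereas $2\alpha$ can be $\Omega(1/K)$ for every partition. Theorem 4.2 competes on every subset with joint predictors such as $(1-\hat Y)f_1(X)+\hat Yf_2(X)$. Theorem 4.3 gives matching lower bounds, and Section 5 treats free-form feedback. The table compares sample sizes at error $\varepsilon$.

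| Approach | Competitor | Guarantee holds | Samples |
|---|---|---|---|
| (1) with optimal swap multicalibration [9] | $f(X)$ | on average | $\tilde O(d/\varepsilon^3)$ |
| Swap agnostic learning [10] | $f(X)$ | on average | $\tilde O(\log\lvert\mathcal F\rvert/\varepsilon^{3/2})$ |
| Theorems 4.1 and 4.3 | $f(X)$ | on every subset | $\tilde\Theta(d/\varepsilon^{5/2})$ |
| Theorems 4.2 and 4.3 | joint predictors | on every subset | $\tilde\Theta(d/\varepsilon^{3})$ |

## 2 Related work

**Human expertise and collaboration.** The framework and the gain $4\,\mathrm{Cov}_k(Y,\hat Y)^2$ are due to [1]. The later treatment [2] has the same main theorem. Collina et al. [14] compete with joint predictors, including bounded additive ones, by having two parties exchange predictions over many rounds. Bedaywi et al. [15] compete with short protocols by coarsening both parties' observations. Those guarantees concern overall performance. Ours hold on each subset, and the expert is consulted once.

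**Multicalibration and swap regret.** Multicalibration [3] implies loss minimization [4]. It is closely tied to competing with a different model on each level set, which is called swap agnostic learning [5, 6]. The average criterion in Definition 3.1 comes from that work.

Average multicalibration error $\varepsilon$ costs $\tilde\Theta(\varepsilon^{-3})$ samples [7], also for deterministic predictors [8]. The swap version costs $\tilde\Theta(d\varepsilon^{-3})$ for classes of VC dimension $d$ [9]. Vector-valued versions appear in [7, 11].

The closest result to ours is Okoroafor's rate $\tilde O((\log|\mathcal F|/n)^{2/3})$ for swap agnostic learning [10]. We recover that average rate, which we do not claim as new, together with the best worst-subset guarantee compatible with it.

**Small subsets.** Conditional forms of multicalibration usually exempt subsets of small probability [12, 13]. The finite-sample analysis in [1] likewise covers a typical subset. To our knowledge, the cost of allowing no exceptions had not been determined.

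**Techniques we build on.** Using minimax to keep a family of bettors from gaining is standard in online calibration [16, 17], and [10] obtains fast rates from a variance-corrected form of this approach. Using confidence sets at repeated inputs to obtain a deterministic predictor is an idea of Noarov and Roth [8]. They round a randomized predictor. We instead play one round of a game for each type of input, which preserves fast rates on each subset.

Our lower bound adapts the hidden-sign constructions of [7, 9, 11] by placing them in a rare subpopulation. Section 5 uses energy increments [18], binning in the spirit of Wyner and Ziv [19], and the augmented indexing problem [20].

## 3 Methodology and preliminaries

**Notation.** The input is $X\in\mathcal X$, and $Y,\hat Y\in[0,1]$. Write $P(S)=\mathbb P(X\in S)$. The class $\mathcal F$ consists of functions $\mathcal X\to[0,1]$ and has pseudo-dimension at most $d$. This means that the sets $\{(x,t):f(x)\ge t\}$ have VC dimension at most $d$. We assume that $\mathcal F$ contains the constants, which raises $d$ by at most two, and we make the usual measurability assumptions.

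Samples are i.i.d. Learners may be randomized, but they output deterministic partitions. Tildes hide polylogarithmic factors in $d$ and in the accuracy and confidence parameters.

**Joint predictors.** We encode the expert's feedback as a probability vector $Z\in\mathbb R^q$. The integer $q$ is fixed, and hidden constants may depend on it. A coefficient vector $\theta\in[0,1]^q$ has loss $\ell_\theta=(Y-\theta\cdot Z)^2$. A *joint predictor* is a tuple $h\in\mathcal F^q$, and it predicts $h(X)\cdot Z$.

- For $q=1$ we have $Z=1$, and the joint predictors are the models in $\mathcal F$.
- For $Z=(1-\hat Y,\hat Y)$, the functions $\theta\cdot Z$ are exactly the affine maps from $[0,1]$ to $[0,1]$ applied to $\hat Y$. The joint predictors include every $f(X)$, the expert alone, and their weighted averages.
- For a rating with $q$ levels, $Z$ is a basis vector. A joint predictor uses a separate model for each rating.

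The *regret* of $\theta$ on $S\subseteq\mathcal X$ is

$$
R(S,\theta)=\sup_{h\in\mathcal F^q}\mathbb E\big[\mathbf 1_S(X)(\ell_\theta-\ell_{h(X)})\big]\ge0 .
$$

Losses lie in $[0,1]$, so

$$
R(S\cup T,\theta)\le R(S,\theta)+P(T). \tag{2}
$$

**Definition 3.1 ($(\varepsilon,\eta)$-optimal partition).** Let $0<\eta\le\varepsilon\le1$. A partition $S_1,\dots,S_K$ of $\mathcal X$ with coefficients $\theta_1,\dots,\theta_K$ is *$(\varepsilon,\eta)$-optimal* if

$$
R(S_k,\theta_k)\le\varepsilon P(S_k)\ \text{ for every }k,\qquad\text{and}\qquad \sum_kR(S_k,\theta_k)\le\eta .
$$

Thus $\varepsilon$ bounds the conditional excess error on the worst subset, and $\eta$ bounds its average. The next lemma, a small variation on the argument in [1], shows that low regret is implied by multicalibration and already suffices for (1).

**Lemma 3.2.** *Let $q=1$ and $P(S)>0$.*

*(a) If $|\mathrm{Cov}_S(f(X),Y)|\le\alpha$ for all $f\in\mathcal F$, then $R(S,\mathbb E_SY)\le2\alpha P(S)$.*

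*(b) For every $\theta$ and every expert $\hat Y$ there is an affine $g:[0,1]\to[0,1]$ such that, for all $f\in\mathcal F$,*

$$
\mathbb E_S[(Y-g(\hat Y))^2]+4\,\mathrm{Cov}_S(Y,\hat Y)^2\le\mathbb E_S[(Y-f(X))^2]+\frac{R(S,\theta)}{P(S)}.
$$

**Learning the partition.** Appendix A gives a subroutine that splits any region into subsets indexed by a grid of spacing $1/m$. Each subset $S$ has regret at most $P(S)/m^2+\tilde O(d/n)$. This bound is weak on small subsets, so we use the subroutine at two scales. Appendix B gives the exact parameters.

> **Algorithm 1.**
> 1. Split $\mathcal X$ using a fine grid, with $m\approx\eta^{-1/2}$.
> 2. Pool the smallest subsets, up to a total probability of order $\eta/\varepsilon$.
> 3. Split the pool using a coarse grid, with $m\approx\varepsilon^{-1/2}$.
> 4. Attach each subset that is still too small to a larger one, so that no host grows by more than an $\varepsilon/2$ fraction.

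## 4 Technical results

Proofs are given in Appendices A–C. The sample sizes are governed by

$$
N_q(\varepsilon,\eta)=\frac1{\eta^{1+q/2}}+\frac1{\eta\,\varepsilon^{1+q/2}} .
$$

**Theorem 4.1.** *Let $0<\eta\le\varepsilon\le1$ and $\delta\in(0,1)$. There is a learner that uses $\tilde O(d\,N_1(\varepsilon,\eta))$ samples of $(X,Y)$ to construct a partition with $K\le12/\sqrt\eta$ subsets, and $\tilde O(N_1(\varepsilon,\eta))$ samples of $(X,\hat Y,Y)$ to fit affine functions $g_1,\dots,g_K$.*

*For every distribution, with probability at least $1-\delta$, all subsets have positive probability and, for every $k$ and every $f\in\mathcal F$,*

$$
\mathbb E_k\big[(Y-g_k(\hat Y))^2\big]+4\,\mathrm{Cov}_k(Y,\hat Y)^2\le\mathbb E_k\big[(Y-f(X))^2\big]+s_k, \tag{3}
$$

*where $0\le s_k\le\varepsilon$ and $\sum_kP(S_k)s_k\le\eta$. With population regression coefficients in place of $g_k$, the same partition satisfies (3) for all experts simultaneously.*

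Taking $\eta=\varepsilon$ gives error $\tilde O((d/n)^{2/5})$ on every subset. Taking $\varepsilon=\eta^{1/3}$ gives the optimal average error $\tilde O((d/n)^{2/3})$, while every subset has error $\tilde O((d/n)^{2/9})$. The number of expert annotations needed does not depend on $\mathcal F$.

**Comparison with (1).** For a given multicalibrated partition, the error $2\alpha$ is essentially unavoidable. Let $X=Y$ be a fair bit, let $\hat Y$ be constant, and take $f(x)=\frac12+4\alpha(x-\frac12)$ with $\alpha\le\frac14$. Then $\mathrm{Cov}(f(X),Y)=\alpha$, and $f$ beats the best constant by $2\alpha-4\alpha^2$.

Nor does a better partition rescue the bound $2\alpha$. Let $X=Y$ be uniform on $[0,1]$, and let $\mathcal F$ consist of the thresholds and constants. On a set $S$ with conditional median $t$,

$$
\mathrm{Cov}_S(\mathbf 1\{X\ge t\},Y)=\tfrac12\mathbb E_S|X-t|\ge P(S)/8 .
$$

So every partition into $K$ subsets has $2\alpha\ge1/(4K)$. Theorem 4.1 achieves $O(1/K^2)$.

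**Competitors that consult the expert.** Inequality (1) can miss the value of an expert entirely. In the standard example, $X$ and $\hat Y$ are independent fair bits and $Y=X\oplus\hat Y$. The trivial partition is $0$-multicalibrated, and regression on $\hat Y$ has error $1/4$. Yet the joint predictor $(1-\hat Y)X+\hat Y(1-X)$ is perfect. The next theorem rules out such failures.

**Theorem 4.2.** *Let $q\ge1$, $0<\eta\le\varepsilon\le1$ and $\delta\in(0,1)$. For every distribution, Algorithm 1 uses $\tilde O(d\,N_q(\varepsilon,\eta))$ samples of $(X,Z,Y)$ and, with probability at least $1-\delta$, returns an $(\varepsilon,\eta)$-optimal partition. It has at most $2(4/\sqrt\eta)^q$ subsets, each of probability $\Omega\big(1/(\varepsilon N_q(\varepsilon,\eta))\big)$.*

In particular, $\tilde O(d/\varepsilon^3)$ samples give $O(1/\varepsilon)$ subsets and affine functions $g_k$ such that, for every $k$,

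$$
\mathbb E_k\big[(Y-g_k(\hat Y))^2\big]\le\inf_{f_1,f_2\in\mathcal F}\mathbb E_k\Big[\big(Y-(1-\hat Y)f_1(X)-\hat Yf_2(X)\big)^2\Big]+\varepsilon .
$$

The predictor has the same form as in [1], and the subset is still determined before the expert is asked.

**Optimality.** Both terms of $N_q$ are necessary.

**Theorem 4.3.** *For $q\ge1$ and $d\ge q+2$ there is a class $\mathcal F$ of pseudo-dimension at most $d$ such that the following hold whenever $\eta\le2^{-16}/q$ and $\eta\le\varepsilon\le1$.*

*(a) A learner that returns an $(\varepsilon,\eta)$-optimal partition with probability at least $2/3$ on every distribution needs $\Omega(d\,N_q(\varepsilon,\eta))$ samples, however many subsets it uses.*

*(b) For some distribution, every $(\varepsilon,\eta)$-optimal partition has $\Omega(\eta^{-q/2})$ subsets.*

For a constant expert, the conclusion of Theorem 4.1 is exactly $(\varepsilon,\eta)$-optimality with $q=1$. So the total sample sizes in Theorems 4.1 and 4.2 are optimal up to logarithmic factors, and the numbers of subsets are optimal up to constants.

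## 5 Free-form feedback

Corollary 4.2 of [1] allows the expert to supply an arbitrary random variable $H$, such as a clinical note. Its competitor still sees only $X$. Call a set $S$ of positive probability *$\varepsilon$-sufficient* if

$$
\mathbb E_S\big[(Y-\mathbb E_S[Y\mid H])^2\big]\le\mathbb E_S\big[(Y-f(X)-g(H))^2\big]+\varepsilon
$$

for all measurable real-valued $f$ and $g$, bounded or not.

**Theorem 5.1.** *Let $0<\varepsilon<1/32$. Every distribution of $(X,H,Y)$ admits a partition of $\mathcal X$ into $\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$ sets that are all $\varepsilon$-sufficient. Some distribution requires $\exp(\Omega(1/\varepsilon))$ sets.*

The number of subsets therefore need not depend on the complexity of $X$ or $H$. Unlike in Theorem 4.2, however, it cannot be polynomial in $1/\varepsilon$.

## 6 Discussion and limitations

The subset-by-subset guarantee of [1] can be obtained from data, and it extends to competitors that use the expert. Protecting every subset at error $\varepsilon$ costs a factor of $1/\varepsilon$ more samples than protecting the average one, up to logarithms.

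Our results are statistical. The learner enumerates a cover of $\mathcal F$ and the types of input that this cover distinguishes. We do not know whether an oracle-efficient learner attains the same rates. Theorem 5.1 is a population statement, and its two bounds differ by a logarithm in the exponent. Throughout, we assume squared loss and a distribution that does not react to the predictions.

## Appendix A. Learning partitions with low regret

Fix an integer $m\ge1$ and let $\Gamma=\{0,1/m,\dots,1\}^q$.

**Proposition A.1.** *Fix $U\subseteq\mathcal X$ and $\tau,\delta\in(0,1)$. From $\tilde O(d/\tau)$ samples one can construct a partition $(T_\theta)_{\theta\in\Gamma}$ of $U$, possibly with empty parts, such that with probability at least $1-\delta$,*

$$
R(T_\theta,\theta)\le P(T_\theta)/m^2+\tau\qquad\text{for all }\theta\in\Gamma .
$$

*The sample size depends only polylogarithmically on $m$.*

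We use three lemmas, proved in Appendix C. For a finite measure $\nu$ on pairs $(z,y)$, write $\nu(\phi)=\int\phi\,d\nu$. Define

$$
G_{\theta,u}=\tfrac12\big(\ell_\theta-\ell_u-m^{-2}\big),
$$

a function of $(z,y)$ with values in $[-1,1]$.

**Lemma A.2.** *From $n\ge2$ samples one can construct a class $\mathcal F_0$ of at most $(2n^2+1)^d$ functions with values in $\{0,1/n,\dots,1\}$ such that, with probability at least $1-\delta$, every $f\in\mathcal F$ has an $f_0\in\mathcal F_0$ with $\mathbb E|f(X)-f_0(X)|=O(d\log(n/\delta)/n)$.*

**Lemma A.3.** *For every finite measure $\nu$ there is a $\theta\in\Gamma$ such that $\nu(G_{\theta,u})\le-\frac18\nu(G_{\theta,u}^2)$ for all $u\in[0,1]^q$.*

**Lemma A.4.** *There is an absolute constant $\lambda\in(0,1/64]$ with the following property. Let $\mathcal U\subset[0,1]^q$ be finite, and let $\Phi=\{G_{\theta,u},\,G_{\theta,u}^2:\theta\in\Gamma,\,u\in\mathcal U\}$. Given $e:\Phi\to\mathbb R$, let $\mathcal C(e)$ be the set of finite measures $\nu$ with*

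$$
|\nu(\phi)-e(\phi)|\le4\sqrt{\nu(\phi^2)}\qquad\text{for all }\phi\in\Phi .
$$

*For all weights $w_{\theta,u}\ge0$ there is a distribution $Q$ on $\Gamma$ such that every $\nu\in\mathcal C(e)$ satisfies*

$$
\sum_\theta Q(\theta)\sum_uw_{\theta,u}\Big(\exp\big(\lambda\nu(G_{\theta,u})+2\lambda^2\nu(G_{\theta,u}^2)\big)-1\Big)\le0. \tag{4}
$$

The constant $\lambda$ does not depend on the total mass of $\nu$. This lets us assign a frequently occurring input in a single step.

**Proof of Proposition A.1.** Fix $n$, to be chosen at the end, and condition on a class $\mathcal F_0$ satisfying Lemma A.2. Let $\mathcal U=\{0,1/n,\dots,1\}^q$. Divide $U$ into *types*, where two inputs have the same type if every member of $\mathcal F_0$ takes the same value on both. There are finitely many types. For a type $t$, put

$$
\nu_t(\cdot)=n\,\mathbb P\big(X\in t,\ (Z,Y)\in\cdot\,\big).
$$

Draw $B+1$ independent batches, each of $\mathrm{Poisson}(n)$ size, where $B$ is odd. The pairs $(z_i,y_i)$ of type $t$ in one batch form a Poisson process of intensity $\nu_t$. These processes are independent across types and batches. For bounded $\phi$, the sum $\sum_i\phi(z_i,y_i)$ has mean $\nu_t(\phi)$ and variance $\nu_t(\phi^2)$, and

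$$
\mathbb E\prod_i\big(1+\phi(z_i,y_i)\big)=\exp(\nu_t(\phi)). \tag{5}
$$

*Step 1: confidence sets.* For $\phi\in\Phi$, let $e_t(\phi)$ be the median of these sums over the first $B$ batches. Say that a batch *fails* for $(t,\phi)$ if its sum differs from $\nu_t(\phi)$ by more than $4\sqrt{\nu_t(\phi^2)}$. By Chebyshev's inequality this has probability at most $1/16$.

It also has probability at most $nP(t)$. Indeed, if $nP(t)<1$, then Cauchy–Schwarz gives $|\nu_t(\phi)|\le\sqrt{\nu_t(\phi^2)}$, so a batch can fail only if it contains an observation of type $t$.

Hence at least $(B+1)/2$ batches fail with probability at most

$$
2^B\cdot nP(t)\cdot16^{-(B-1)/2}=4nP(t)2^{-B}.
$$

Sum over $t$ and $\phi$, and take $B\ge\log_2(4n|\Phi|/\delta)$. With probability at least $1-\delta$, we have $\nu_t\in\mathcal C(e_t)$ for every $t$. Condition on an outcome of the first $B$ batches for which this holds.

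*Step 2: assigning types.* Keep weights $W_{\theta,h}$ for $\theta\in\Gamma$ and $h\in\mathcal F_0^q$, initially equal to $1$. Process the types in a fixed order. At type $t$:

1. Apply Lemma A.4 with $e=e_t$ and $w_{\theta,u}=\sum_{h:h(t)=u}W_{\theta,h}$.
2. Draw $\theta\sim Q$ and place all of $t$ in $T_\theta$.
3. Reveal the observations of type $t$ in the last batch. For this $\theta$ and every $h$, divide $W_{\theta,h}$ by $\prod_i\big(1-\lambda G_{\theta,h(t)}(z_i,y_i)\big)$.

*Step 3: two martingales.* For $|x|\le1/2$ we have $(1-x)^{-1}\le1+x+2x^2$. By (5), given the past and the drawn $\theta$, the expected factor multiplying $W_{\theta,h}$ is at most

$$
\exp\big(\lambda\nu_t(G_{\theta,h(t)})+2\lambda^2\nu_t(G_{\theta,h(t)}^2)\big).
$$

So (4) shows that $\sum_{\theta,h}W_{\theta,h}$ is a supermartingale. Also, by (5) with $\phi=-\lambda G_{\theta,h(t)}$, each process

$$
V_{\theta,h}=W_{\theta,h}^{-1}\exp\Big(\lambda\sum_{t\text{ placed in }T_\theta\text{ so far}}\nu_t(G_{\theta,h(t)})\Big)
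$$

is a martingale of mean $1$.

Let $L=|\Gamma||\mathcal F_0|^q$. Apply Markov's inequality to the final values of $\sum W_{\theta,h}$ and $\sum V_{\theta,h}$. With probability at least $1-2\delta$, every $W_{\theta,h}$ and every $V_{\theta,h}$ is at most $L/\delta$. Multiplying the two bounds and taking logarithms gives, for all $\theta$ and $h\in\mathcal F_0^q$,

$$
\lambda n\,\mathbb E\big[\mathbf 1_{T_\theta}(X)\,G_{\theta,h(X)}\big]\le2\log(L/\delta).
$$

Finally, $|\ell_u-\ell_{u'}|\le2\|u-u'\|_1$. So Lemma A.2 lets us pass from $\mathcal F_0^q$ to $\mathcal F^q$, and

$$
R(T_\theta,\theta)\le\frac{P(T_\theta)}{m^2}+O\Big(\frac{d\log(nm/\delta)}n\Big).
$$

Choose $n=\tilde O(d/\tau)$, with $n\ge3\log(1/\delta)$, so that the last term is at most $\tau$. We may take $B=O(\log(nm/\delta))$. The batches contain at most $2(B+1)n$ observations except with probability $e^{-n/3}\le\delta$, and we abort otherwise. Rescaling $\delta$ finishes the proof. ∎

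## Appendix B. Proofs of primary results

### B.1 Proof of Theorem 4.2

Each step below uses fresh samples and has failure probability at most $\delta/4$. We work on the event that all four steps succeed.

We need estimates of probabilities. Given $k$ sets and $\rho>0$, Bernstein's inequality shows that $O(\rho^{-1}\log(2k/\delta))$ samples give empirical frequencies with $|\hat p(S)-P(S)|\le\frac13\max(P(S),\rho)$ for all of them. The *estimate at level $\rho$* is $\tilde p(S)=\frac32\max(\hat p(S),\rho)$. It satisfies

$$
\max(P(S),\rho)\le\tilde p(S)\le2\max(P(S),\rho). \tag{6}
$$

Set $a=\eta/\varepsilon$, $m_1=\lceil2/\sqrt\eta\rceil$, $m_2=\lceil2/\sqrt\varepsilon\rceil$, $K_i=(m_i+1)^q$ and $M=K_2+1$. Also set

$$
\rho_1=\frac a{8K_1},\qquad\tau_1=\frac{\varepsilon\rho_1}2,\qquad\rho_2=\frac\eta{256M},\qquad\tau_2=\frac{\varepsilon\rho_2}4 .
$$

*The fine partition.* Apply Proposition A.1 to $\mathcal X$ with $(m_1,\tau_1)$. Sort the subsets in increasing order of their estimates at level $\rho_1$. Let $U$ be the union of the longest initial segment whose estimates sum to at most $a/2$. All the estimates together sum to at least $1$, so there is a next subset $S^\circ$. By (6),

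$$
P(U)\le a/2,\qquad P(U)+P(S^\circ)\ge a/4-K_1\rho_1=a/8. \tag{7}
$$

The estimate of $S^\circ$ is the largest of at most $K_1$ numbers whose sum exceeds $a/2$. So every subset $S$ outside the initial segment has $\tilde p(S)>4\rho_1$, and hence $P(S)>2\rho_1$. Its regret is at most $\eta P(S)/4+\tau_1\le\varepsilon P(S)/2$.

*The coarse partition.* Apply Proposition A.1 to $U$ with $(m_2,\tau_2)$. Let $\mathcal M$ consist of the resulting $K_2$ subsets together with $S^\circ$, and compute their estimates at level $\rho_2$. Call a member *small* if $\tilde p(S)\le2\rho_2$, and a *host* otherwise.

A host has $P(S)>\rho_2$ and $P(S)\le\tilde p(S)\le2P(S)$. Its regret is at most $\varepsilon P(S)/2$. For $S^\circ$ this was shown above, and for the others it follows from $\tau_2\le\varepsilon P(S)/4$.

The small members have total probability at most $2\rho_2M=\eta/128\le a/16$. By (7), the hosts have total probability at least $a/16$.

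*Merging.* Allow a host $S$ to receive up to $\lfloor\varepsilon\tilde p(S)/(8\rho_2)\rfloor$ small members, keeping its own coefficient vector. The total capacity is at least

$$
\frac{\varepsilon a}{128\rho_2}-M=M,
$$

so all small members can be placed. A host $S$ gains probability at most $\varepsilon\tilde p(S)/4\le\varepsilon P(S)/2$. By (2), every final subset has regret at most $\varepsilon$ times its probability.

Again by (2), the total regret is at most

$$
\Big(\frac\eta4+K_1\tau_1\Big)+\Big(\frac{\varepsilon P(U)}4+K_2\tau_2\Big)+\frac\eta{128}\le\eta\Big(\frac14+\frac1{16}+\frac18+\frac1{1024}+\frac1{128}\Big)<\eta .
$$

There are at most $K_1+K_2\le2(4/\sqrt\eta)^q$ subsets. Each has probability at least $\min(2\rho_1,\rho_2)=\Omega(1/(\varepsilon N_q))$. The number of samples is $\tilde O(d/\tau_1+d/\tau_2)=\tilde O(dN_q)$. ∎

### B.2 Proof of Theorem 4.1

Apply Theorem 4.2 with $q=1$ and parameters $(\varepsilon/2,\eta/2)$. This uses no expert data and gives $K\le12/\sqrt\eta$. By Lemma 3.2(b), the population regressions satisfy (3) for all experts, with error $R(S_k,\theta_k)/P(S_k)$.

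To fit the regressions, draw $n'$ annotated samples. Let $Z=(1-\hat Y,\hat Y)$, $m=\lceil\sqrt{8/\eta}\rceil$ and $\Gamma=\{0,1/m,\dots,1\}^2$. On $S_k$, let $g_k=\hat u\cdot Z$, where $\hat u$ minimizes the empirical loss over $\Gamma$.

Condition on the number $n_k$ of observations in $S_k$. Let $\theta$ be the point that Lemma A.3 gives for the law of $(Z,Y)$ on $S_k$. For $G=G_{\theta,u}$,

$$
\mathbb E_ke^{G/16}\le1+\tfrac1{16}\mathbb E_kG+\tfrac1{256}\mathbb E_kG^2\le\exp\big(\tfrac1{32}\mathbb E_kG\big).
$$

Put $\Lambda=\log(2K|\Gamma|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $k$ and $u\in\Gamma$,

$$
\sum_{i:x_i\in S_k}G_{\theta,u}(z_i,y_i)\le\tfrac12n_k\mathbb E_kG_{\theta,u}+16\Lambda .
$$

For $u=\hat u$ the left side is at least $-n_k/(2m^2)$. Therefore $\mathbb E_k\ell_{\hat u}\le\mathbb E_k\ell_\theta+m^{-2}+64\Lambda/n_k$. Lemma A.3 also gives $\mathbb E_k\ell_\theta\le\mathbb E_k\ell_u+m^{-2}$ for every $u\in[0,1]^2$, including the $u$ that represents the function $g$ of Lemma 3.2(b).

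Take $n'=\lceil C\Lambda N_1\rceil$ for a large constant $C$. Since $P(S_k)=\Omega(1/(\varepsilon N_1))$, a Chernoff bound gives $n_k\ge n'P(S_k)/2$ for all $k$ with probability at least $1-\delta$. So (3) holds with

$$
s_k=\frac{R(S_k,\theta_k)}{P(S_k)}+\frac\eta4+\frac{128\Lambda}{n'P(S_k)} .
$$

For large $C$ the last term is at most $\varepsilon/4$, and its average $128K\Lambda/n'$ is at most $\eta/4$. Rescaling $\delta$ finishes the proof. ∎

### B.3 Proof of Theorem 4.3

*The class.* Let $r=\lfloor(d-1)/(q+1)\rfloor$ and $\mathcal X=\{\bot\}\cup([r]\times[0,1]^q)$. Consider the functions that take any value at $\bot$ and are affine on each block $\{j\}\times[0,1]^q$. They form a vector space of dimension $r(q+1)+1\le d$. Let $\mathcal F$ consist of these functions clipped to $[0,1]$. Its pseudo-dimension is at most $d$ [22, Chapter 11].

*The distributions.* Fix $p\in(0,1]$ and an integer $m\ge1$, and put $\Delta=1/(32m\sqrt q)$. With probability $1-p$ let $X=\bot$. Otherwise let $X$ be uniform on $\mathcal G=[r]\times\{1/m,\dots,1\}^q$. For signs $\sigma_x\in\{\pm1\}^q$, $x\in\mathcal G$, define

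$$
\mu(\bot)=0,\qquad\mu_i(x)=\tfrac12+\tfrac14v_i+\Delta\sigma_{x,i}\in\big[\tfrac12,\tfrac{13}{16}\big]\quad\text{for }x=(j,v)\in\mathcal G .
$$

Let $Z$ be a uniformly random basis vector, independent of $X$. Given $X=x$ and that $Z$ is the $i$th basis vector, let $Y$ be Bernoulli with mean $\mu_i(x)$. Then

$$
\mathbb E[\ell_\theta-\ell_u\mid X=x]=\big(\|\mu(x)-\theta\|_2^2-\|\mu(x)-u\|_2^2\big)/q .
$$

*Regret controls estimation error.* We claim that for all $S$ and $\theta$,

$$
\mathrm{err}(S,\theta):=\tfrac1q\mathbb E\big[\mathbf 1_S(X)\|\mu(X)-\theta\|_2^2\big]\le2R(S,\theta). \tag{8}
$$

Take a block $j$ that meets $S$ with positive probability. Let $x,x'$ be independent draws from the intersection, and put $\kappa=\mathbb P(x\ne x')$. On this block choose the competitor $h_i(j,v)=\frac12+\frac14v_i+\Delta\,\mathbb E\sigma_{x,i}$. Then

$$
\mathbb E\|\mu(x)-h(x)\|_2^2=\tfrac12\Delta^2\,\mathbb E\|\sigma_x-\sigma_{x'}\|_2^2\le2q\Delta^2\kappa=\frac\kappa{512m^2}.
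$$

Distinct grid points of a block have means at distance at least $1/(4m)-2\Delta\ge1/(8m)$. So

$$
\mathbb E\|\mu(x)-\theta\|_2^2\ge\tfrac12\mathbb E\|\mu(x)-\mu(x')\|_2^2\ge\frac\kappa{128m^2}.
$$

With $h(\bot)=0$, this $h\in\mathcal F^q$ removes at least three quarters of the error on every block and at $\bot$. This proves (8).

*Recovering the signs.* Given a partition with coefficients, estimate $\sigma_{x,i}$ by the sign of $\theta_{k,i}-\frac12-\frac14v_i$, where $x=(j,v)\in S_k$. A wrong estimate forces $|\theta_{k,i}-\mu_i(x)|\ge\Delta$. We show that an $(\varepsilon,\eta)$-optimal partition gets at most a $1/16$ fraction of the signs wrong in each of two settings.

(i) Let $p=1$ and $m=\lfloor1/(256\sqrt{q\eta})\rfloor$, so that $\Delta^2\ge64\eta$. By (8), the wrong fraction is at most $2\eta/\Delta^2\le1/32$.

(ii) Suppose $\varepsilon\le2^{-16}/q$. Let $p=1024\eta\le1/2$ and $m=\lfloor1/(256\sqrt{q\varepsilon})\rfloor$, so that $\Delta^2\ge64\varepsilon$. Let $S_1$ be the subset containing $\bot$, and put $t=P(S_1\cap\mathcal G)\le1-p$. Each coordinate of $\theta_1$ is at distance at least $1/4$ either from $0$ or from all of $[1/2,1]$. Hence $t/16\le\mathrm{err}(S_1,\theta_1)\le2\eta$, which gives $t\le p/32$.

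The other subsets have total probability at most $p$. By (8) and the guarantee on each subset, their total error is at most $2\varepsilon p$. The wrong fraction is therefore at most $1/32+2\varepsilon/\Delta^2\le1/16$.

*Proof of (a).* In either setting, a learner that succeeds with probability at least $2/3$ has expected wrong fraction at most $3/8$. By Assouad's lemma, this expectation, averaged over $\sigma$, is at least $(1-\mathrm{TV})/2$. Here $\mathrm{TV}$ is the largest total variation distance between the $n$-sample laws for two sign arrays that differ in one entry. Thus $\mathrm{TV}\ge1/4$.

Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ give

$$
\frac18\le2\,\mathrm{TV}^2\le n\cdot\frac p{qrm^q}\cdot32\Delta^2,\qquad\text{so}\qquad n\ge\frac{4q^2rm^{q+2}}p .
$$

Setting (i) yields $n=\Omega(d\eta^{-1-q/2})$, and setting (ii) yields $n=\Omega(d\eta^{-1}\varepsilon^{-1-q/2})$. If $\varepsilon>2^{-16}/q$, the second bound follows from the first.

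*Proof of (b).* In setting (i), (8) and Markov's inequality show that at least half the points $x\in\mathcal G$ have $\mu(x)$ within distance $\sqrt{4q\eta}\le1/(128m)$ of their subset's coefficient vector. Some block contains at least $m^q/2$ such points. Their means are $1/(8m)$-separated, so they lie in different subsets. ∎

### B.4 Proof of Theorem 5.1

*Upper bound.* Write $v(S)=\mathbb E_S[(Y-\mathbb E_S[Y\mid H])^2]\in[0,1/4]$, and let $m=\lceil\varepsilon^{-1/2}\rceil$. Suppose that $f$ and $g$ show that $S$ is not $\varepsilon$-sufficient.

For $\omega$ uniform on $[0,1)$, the rounding $f_\omega=\lfloor mf+\omega\rfloor/m$ is unbiased and has variance at most $\varepsilon/4$ at each input. So for some $\omega$, the predictor $f_\omega(X)+g(H)$ has error below $v(S)-3\varepsilon/4$ on $S$.

Let $\psi(t)$ be the distance from $t$ to the nearest even integer. It is 1-Lipschitz and equals the identity on $[0,1]$, so applying it to a prediction cannot increase the error. It also has period 2, so $\psi(f_\omega(X)+g(H))$ depends on $X$ only through $\lfloor mf(X)+\omega\rfloor\bmod2m$. These residues split $S$ into at most $2m$ pieces, on which the average of $v$ is below $v(S)-3\varepsilon/4$.

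The pieces of relative probability below $\varepsilon/(2m)$ have total relative probability below $\varepsilon$. Since $(1-\varepsilon)(v(S)-\varepsilon/2)\ge v(S)-3\varepsilon/4$, one of the other pieces has $v\le v(S)-\varepsilon/2$. We can pass to such a piece at most $1/(2\varepsilon)$ times. Hence every set of positive probability contains an $\varepsilon$-sufficient set of relative probability at least

$$
\kappa=\big(\varepsilon/(2m)\big)^{1/(2\varepsilon)}.
$$

Remove such sets from $\mathcal X$ one after another. After at most $\lceil\kappa^{-1}\log(1/(\kappa\varepsilon))\rceil$ removals, the remainder has probability at most $\kappa\varepsilon\le\varepsilon P(S_1)$, where $S_1$ is the first set removed. Attach the remainder to $S_1$. The predictor $\mathbb E_{S_1}[Y\mid H]$, taken with values in $[0,1]$, has loss at most $1$ there, and every competitor has nonnegative loss. So the union is $2\varepsilon$-sufficient. Now replace $\varepsilon$ by $\varepsilon/2$.

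*Lower bound.* Let $D$ be the largest integer strictly below $1/(16\varepsilon)$. Let $X$ be uniform on $\{0,1\}^D$, and let $I$ be independent and uniform on $[D]$. Put $H=(I,X_1,\dots,X_{I-1})$ and $Y=X_I$.

A partition into at most $2^{D/2}$ sets contains a set $S$ with $|S|\ge2^{D/2}$. Let $\xi_i=X_i-\mathbb E_S[X_i\mid X_1,\dots,X_{i-1}]$. The binary entropy of $t$ is at most $2\sqrt{t(1-t)}$. So the chain rule for entropy and Jensen's inequality give

$$
D/2\le\log_2|S|\le2\sum_i\sqrt{\mathbb E_S\xi_i^2}\le2\Big(D\sum_i\mathbb E_S\xi_i^2\Big)^{1/2}.
$$

Take $g(H)=\mathbb E_S[Y\mid H]$ and $f(X)=D^{-1}\sum_i\xi_i$. Then $Y-g(H)=\xi_I$ and $f(X)=\mathbb E_S[\xi_I\mid X]$. The $\xi_i$ are orthogonal on $S$, so adding $f$ to $g$ reduces the error by

$$
\mathbb E_Sf(X)^2=D^{-2}\sum_i\mathbb E_S\xi_i^2\ge\frac1{16D}>\varepsilon .
$$

Thus $S$ is not $\varepsilon$-sufficient. ∎

## Appendix C. Proofs of auxiliary lemmas

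**Proof of Lemma 3.2.** Part (a) follows from

$$
\mathbb E_S(Y-f(X))^2\ge\mathrm{Var}_S(Y-f(X))\ge\mathrm{Var}_S(Y)-2\alpha .
$$

For (b), let $a=\mathbb E_SY$, $t=\mathbb E_S\hat Y$ and $c=\mathrm{Cov}_S(Y,\hat Y)$. Replacing $\hat Y$ by $1-\hat Y$ if necessary, assume $c\ge0$. Let $g(\hat y)=a+4c(\hat y-t)$. Since $c\le\min(a(1-t),t(1-a))$ and $4t(1-t)\le1$, we have $g(0)\ge0$ and $g(1)\le1$. The error of $g$ is

$$
\mathrm{Var}_S(Y)-8c^2+16c^2\mathrm{Var}_S(\hat Y)\le\mathrm{Var}_S(Y)-4c^2\le\mathbb E_S(Y-\theta)^2-4c^2 .
$$

Now apply the definition of $R(S,\theta)$. ∎

**Proof of Lemma A.2.** Let $\bar f=\lfloor nf\rfloor/n$. Its values on $2n$ points are determined by the $2n^2$ indicators $\mathbf 1\{f(x_i)\ge j/n\}$, $j\in[n]$. By Sauer's lemma there are at most $(2n^2+1)^d$ patterns. Let $\mathcal F_0$ contain one $\bar f$ for each pattern on the sample.

The sets $\{\bar f\ne\bar f'\}$ induce at most $\Pi=(2n^2+1)^{2d}$ patterns on any $2n$ points. The $\epsilon$-net theorem [21] states that, for $s\ge8/n$, the sample meets every such set of probability greater than $s$, except with probability at most $2\Pi\,2^{-sn/2}$. Choose $s=O(d\log(n/\delta)/n)$ to make this at most $\delta$. If $f_0\in\mathcal F_0$ agrees with $\bar f$ on the sample, then $\mathbb E|f(X)-f_0(X)|\le1/n+s$. ∎

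**Proof of Lemma A.3.** The zero measure is trivial, so by scaling assume that $\nu$ is a probability measure. Write $b=m^{-2}$ and $\|v\|^2=\int(v\cdot z)^2d\nu$. Let $\theta^*$ minimize $\mathcal L(u)=\nu(\ell_u)$ over $[0,1]^q$, and round each coordinate to a nearest grid value to obtain $\theta$. Since $z$ is a probability vector, $\|\theta-\theta^*\|^2\le b/4$. We have

$$
\mathcal L(u)=\mathcal L(\theta^*)+\nabla\mathcal L(\theta^*)\cdot(u-\theta^*)+\|u-\theta^*\|^2 .
$$

The linear term is nonnegative on the cube. It vanishes at $u=\theta$, because the $j$th partial derivative is zero when $\theta_j^*\in(0,1)$, and $\theta_j=\theta_j^*$ otherwise. Hence

$$
\mathcal L(\theta)-\mathcal L(u)\le b/4-\|u-\theta^*\|^2\le b/2-\tfrac12\|\theta-u\|^2 .
$$

This says that $\nu(G_{\theta,u})\le-\frac14(b+\|\theta-u\|^2)$. On the other hand, $|\ell_\theta-\ell_u|\le2|(\theta-u)\cdot z|$ gives $\nu(G_{\theta,u}^2)\le2(b+\|\theta-u\|^2)$. ∎

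**Proof of Lemma A.4.** If $\mathcal C(e)$ is empty there is nothing to prove. Each $\nu$ imposes a closed constraint on $Q$, so by compactness it suffices to treat finite subsets of $\mathcal C(e)$. By von Neumann's minimax theorem, it then suffices to show the following. For every random measure $\nu$ with finite support in $\mathcal C(e)$, there is a $\theta$ such that

$$
\mathbb E\exp\big(\lambda\nu(G_{\theta,u})+2\lambda^2\nu(G_{\theta,u}^2)\big)\le1\qquad\text{for all }u\in\mathcal U. \tag{9}
$$

Choose $\theta$ by applying Lemma A.3 to the mean measure $\mathbb E\nu$. Fix $u$, and write $G=G_{\theta,u}$, $A=\nu(G)$, $s=\nu(G^2)$ and $\bar s=\mathbb Es$. Then $\mathbb EA\le-\bar s/8$.

Since $G^4\le G^2$, the constraint for $\phi=G^2$ shows that any two possible values $s,s'$ satisfy $|s-s'|\le4(\sqrt s+\sqrt{s'})$. Thus $|\sqrt s-\sqrt{s'}|\le4$. Some possible value is at most $\bar s$, so we always have

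$$
\sqrt s\le\sqrt{\bar s}+4 .
$$

The constraint for $\phi=G$ now gives

$$
|A-\mathbb EA|\le4\sqrt s+4\sqrt{\bar s}\le8\sqrt{\bar s}+16,\qquad\mathrm{Var}(A)\le\mathbb E(A-e(G))^2\le16\bar s .
$$

The exponent in (9) is at most $\lambda\Psi$, where

$$
\Psi=(A-\mathbb EA)-\bar s/8+2\lambda s .
$$

For $\lambda\le1/64$, the bound $s\le2\bar s+32$ gives $\Psi\le8\sqrt{\bar s}+17-\bar s/16$. This is negative when $\sqrt{\bar s}\ge132$, and then (9) holds.

Otherwise $\bar s\le132^2$ and $s\le136^2$. In this case there is an absolute constant $C$, independent of $\lambda\le1/64$, such that $|\Psi|\le C$ and

$$
\mathbb E\Psi^2\le3\big(16\bar s+\bar s^2/64+\mathbb Es^2\big)\le C\bar s .
$$

Also $\mathbb E\Psi\le-\bar s/16$. Take $\lambda=\min(1/64,1/(16C))$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb Ee^{\lambda\Psi}\le1-\lambda\bar s/16+C\lambda^2\bar s\le1 .
$$

This proves (9). ∎
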